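# The Exact Price of Fake Data Injection in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fake data injection attack adds fabricated arm–reward records to the history of a bandit learner. A sublinear number of records suffices to take control of standard algorithms, and whether any learner can resist has remained open. We determine the optimal regret under this attack, including its leading constant, for every sublinear budget. It is an explicit function $V(\log T,C)$ of the horizon $T$ and the number $C$ of fake records. One anytime learner has regret at most $(1+o(1))V(\log T,C)=\mathcal O(\log T+C)$ for all bounded rewards, without knowing $C$ or which records are fake. On Bernoulli rewards, a matching attack applies to every learner that withstands small budgets. At $C=0$, the function $V$ is the Lai–Robbins bound with the Poisson divergence in place of the Bernoulli divergence. Consequently, every asymptotically optimal algorithm is vulnerable, and protection raises the leading term of the regret by a factor of at most $1/(1-\mu^*)$, where $\mu^*$ is the best mean.

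## 1 Introduction

Bandit algorithms in recommendation and advertising learn from a log to which anyone with an account can contribute. Zeng et al. (2025) formalized the resulting threat as *Fake Data Injection*. The attacker leaves genuine feedback intact but may insert valid records for any arm, and the learner treats them as real. They gave sublinear-cost attacks on UCB, Thompson Sampling and $\epsilon$-greedy, and left the design of defenses open.

There is reason to doubt that a good defense exists. If an attacker can overwrite the reward after seeing the chosen arm, then every learner with logarithmic regret can be driven to linear regret at logarithmic cost (He et al., 2022; Zuo, 2024). An injection attacker cannot overwrite anything. However, it can report on an arm that the learner almost never plays, so a few records can outnumber all genuine observations of that arm.

This leaves three questions: (i) whether logarithmic regret is compatible with resistance to injection, (ii) what resistance costs when nobody attacks, and (iii) how much regret $C$ fake records can force from the best defense. We answer all three, with exact leading constants.

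### 1.1 Our Contributions

- We identify the *regret–budget curve* $V(\log T,C)$ of fake data injection (Theorem 3.3). For Bernoulli rewards, our upper and lower bounds agree up to a factor $1+o(1)$ for every $C=o(T)$.

- We develop *Reward-Only Betting Exploration (ROBE)*, an anytime learner that attains the curve for all budgets simultaneously. Its regret is $\mathcal O(\log T+C)$ on each instance and $\mathcal O(\sqrt{KT}\log T+C)$ in the worst case over $K$-armed instances. No sublinear-cost injection attack succeeds against it. This separates injection from reward manipulation.

- We prove an *imitation lemma* that applies to arbitrary learners, and use it to analyze a matching attack, *Proportional Injection*. It follows that $\mathcal O(\log T)$ fake records can force polynomial regret from every learner that attains the Lai–Robbins constant.

- We determine the cost of protection in the absence of an attack. It is strictly positive, but for click rates of at most $5\%$ it is below $5.3\%$ of the Lai–Robbins regret.

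### 1.2 Related Work

Reward-manipulation attacks were studied by Jun et al. (2018), Liu and Shroff (2019) and Zuo (2024). Zeng et al. (2025) introduced fake data injection. Zeng et al. (2026) found the optimal cost of an offline version against UCB. The injection attacks in both papers apply to learners that rarely play an arm whose empirical mean stays low. Neither paper gives a defense or a lower bound for general learners.

On the defense side, most work concerns an adversary that corrupts rewards before the arm is drawn (Lykouris et al., 2018; Gupta et al., 2019; Zimmert and Seldin, 2021). The closest result is due to Jin and Zhou (2026). For Gaussian rewards with a unique best arm, they attain the Lai–Robbins regret plus $\mathcal O(C+\log\log T)$ in that model, and ask whether the optimal coefficient of $C$ can be attained as well. Under injection, we show that the Lai–Robbins constant is unattainable, and we obtain the exact dependence on $C$. Against reward manipulation with an unknown budget, Wang et al. (2024) obtain regret $\tilde{\mathcal O}(\sqrt{KT}+KC^2)$.

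ROBE builds on several earlier ideas. It starts from the reward-based Exp3 of Auer et al. (2002), with arm-dependent exploration as in Seldin and Slivkins (2014). Exploring an arm less as evidence against it accumulates appears in Honda and Takemura (2011). Jin and Zhou (2026) explore in inverse proportion to a mixture martingale, with the same linear mixing density that we use. Our mixture has the form used by Howard et al. (2021), and its potential resembles that of Koolen and van Erven (2015). We charge error terms to the regret itself, as in Zimmert and Seldin (2021). The new elements are an exploration guarantee that holds on every log, however it was produced, and an accounting that charges each fake record only once. Our lower bound adapts the change of measure of Lai and Robbins (1985) by placing an attacker in both instances.

## 2 Preliminaries

### 2.1 Stochastic Bandits

The arm set is $\mathcal K\triangleq\{1,\dots,K\}$. An instance $\nu$ assigns to each arm $i$ a reward distribution on $[0,1]$ with mean $\mu_i$. Write
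$$\mu^*\triangleq\max_i\mu_i,\qquad \Delta_i\triangleq\mu^*-\mu_i,\qquad \mathcal K^-\triangleq\{i:\Delta_i>0\},\qquad \Delta_{\min}\triangleq\min_{i\in\mathcal K^-}\Delta_i .$$
We assume $\mathcal K^-\ne\emptyset$ and allow several optimal arms. A *Bernoulli instance* has Bernoulli rewards with all means in $(0,1)$.

Without attacks, the optimal regret on Bernoulli instances is asymptotic to $\sum_{i\in\mathcal K^-}\Delta_i\log T/\mathrm{kl}(\mu_i,\mu^*)$, where $\mathrm{kl}$ is the Bernoulli divergence (Lai and Robbins, 1985). It is attained by KL-UCB (Garivier and Cappé, 2011) and by Thompson Sampling with uniform priors (Kaufmann et al., 2012).

### 2.2 Threat Model

We use the model of Zeng et al. (2025), with genuine and fake rewards in the same range. The *log* is the sequence of records $(a_t,r_t)\in\mathcal K\times[0,1]$. Since fake and genuine records are processed identically, a *learner* is a map from the current log to a distribution $p_t$ on $\mathcal K$. The map may depend on $T$, but not on the attack budget.

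In round $t$, the attacker sees the entire past and $p_t$, and chooses one of two options.

1. *Fake round.* The attacker appends a record of its choice.
2. *Genuine round.* An arm $a_t\sim p_t$ and its reward $r_t$ are drawn with fresh randomness and appended.

The attacker may know $\nu$ and may randomize. Let $N_i^0(t)$ and $N_i^F(t)$ count the genuine and fake records of arm $i$ among the first $t$ records. Set $N_i\triangleq N_i^0+N_i^F$ and $N^F\triangleq\sum_iN_i^F$. The regret at budget $C$ is
$$R_T(\nu,C)\triangleq\sup_{\text{attackers with }\mathbb E N^F(T)\le C}\ \sum_i\Delta_i\,\mathbb E N_i^0(T).$$

### 2.3 Previous Defenses and Limitations

The corruption-robust analyses cited above for an unknown budget require the recorded arm to be drawn from $p_t$. Injection violates this requirement. For example, a single fake record $(i,0)$ adds $1/p_{t,i}$ to the importance-weighted loss of arm $i$, which is of order $t$ for a rarely played arm. Defenses against reward manipulation have a different limitation: with an unknown budget, they cannot have regret $\mathcal O(\log T+C)$ in their own model.

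## 3 New Benchmark: The Regret–Budget Curve

As in the classical theory, a lower bound must exclude learners that simply guess the best arm.

**Definition 3.1 (Resilient learners).** A learner is *resilient* if the following hold for every Bernoulli instance $\nu$ and every sequence $(C_T)$.

- **(R1)** If $C_T=\mathcal O(\log T)$, then $R_T(\nu,C_T)=\mathcal O(T^\varepsilon)$ for every $\varepsilon>0$.
- **(R2)** If $C_T=o(T)$, then $R_T(\nu,C_T)=o(T)$.

Condition (R1) is Lai–Robbins consistency under logarithmic attacks. Condition (R2) excludes successful sublinear-cost attacks.

Let $d(x,y)\triangleq x\log(x/y)-x+y$ be the divergence between Poisson distributions, with $d(0,y)=y$. For $i\in\mathcal K^-$ and $L,c\ge0$, let $n_i(L,c)$ be the unique $n\ge c/\Delta_i$ satisfying
$$d(n\mu_i+c,\ n\mu^*)=L. \tag{1}$$
Define
$$V(L,C)\triangleq\max\Big\{\sum_{i\in\mathcal K^-}\Delta_i\,n_i(L,c_i)\ :\ c_i\ge0,\ \sum_{i\in\mathcal K^-}c_i=C\Big\}. \tag{2}$$

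To interpret (1), think of rewards as clicks. After $n$ genuine pulls and $c$ fake clicks, arm $i$ shows about $n\mu_i+c$ clicks, whereas an optimal arm would have earned about $n\mu^*$. Non-clicks can be fabricated at will, so only this shortfall is evidence against the arm. The learner must explore until the evidence reaches $L=\log T$. In (2), the attacker divides its budget among the arms.

**Lemma 3.2 (Shape of the curve).** Let $h(\lambda)\triangleq-\log(1-\lambda)$ and $H\triangleq\sum_{i\in\mathcal K^-}2\mu^*/\Delta_i$.

(a) The root in (1) exists and is unique. A number $n\ge0$ satisfies $n\le n_i(L,c)$ if and only if
$$\lambda n\mu^*-h(\lambda)(n\mu_i+c)\le L\qquad\text{for all }\lambda\in(0,1).$$

(b) $V$ is continuous, nondecreasing and positively homogeneous of degree one. Moreover, $V(L,C)+c\le V(L,C+c)$ for all $c\ge0$.

(c) We have
$$L\sum_{i\in\mathcal K^-}\frac{\Delta_i}{d(\mu_i,\mu^*)}+C\ \le\ V(L,C)\ \le\ HL+\sqrt{HLC}+C .$$
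The left inequality is an equality if and only if $LC=0$.

The proof is given in Appendix A. We can now state the main result.

**Theorem 3.3 (Optimal regret under fake data injection).**

(a) *Defense.* For every instance $\nu$ on $[0,1]$, ROBE (Algorithm 2) satisfies
$$R_T(\nu,C)\le(1+o(1))\,V(\log T,C)$$
as $T\to\infty$, uniformly over $C\ge0$. In particular, ROBE is resilient.

(b) *Attack.* For every resilient learner, every Bernoulli instance $\nu$ and every sequence $0\le C_T=o(T)$,
$$R_T(\nu,C_T)\ge(1-o(1))\,V(\log T,C_T).$$
The bound is achieved by an attacker that uses binary rewards and never injects more than $C_T$ records.

The curve has three regimes.

| Budget | Optimal regret, up to a factor $1+o(1)$ |
|---|---|
| $C=o(\log T)$ | $\sum_{i\in\mathcal K^-}\Delta_i\log T/d(\mu_i,\mu^*)$ |
| $C=\gamma\log T$ | $V(1,\gamma)\log T$ |
| $\log T\ll C\ll T$ | $C$ |

**Remark 3.4.** One learner attains both the optimal coefficient of $\log T$ for small budgets and the optimal coefficient $1$ of $C$ for large budgets. By Lemma 3.2(c), no resilient learner attains the sum of these two terms when $C=\gamma\log T$ with $\gamma>0$. This settles the injection analogue of the question of Jin and Zhou (2026).

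## 4 Attack Strategy

The attacks of Zeng et al. (2025) suppress good arms with low rewards. Against a resilient learner, the optimal attack instead promotes bad arms, just enough that the learner cannot rule them out.

### 4.1 Proportional Injection

> **Algorithm 1: Proportional Injection (PI)**
>
> **Input:** rates $\rho_j\ge0$ and integer quotas $k_j\ge0$, both zero for optimal arms.
>
> For $t=1,2,\dots$:
> 1. Set $\rho_{t,j}\gets\rho_j\mathbf 1\{N_j(t-1)<k_j\}$ and $Z_t\gets1+\sum_j\rho_{t,j}p_{t,j}$.
> 2. With probability $1/Z_t$, let the round be genuine. With probability $\rho_{t,j}p_{t,j}/Z_t$, inject $(j,1)$.

### 4.2 The Imitation Lemma

The next lemma shows that a learner that fails to fill the quota of arm $i$ can be exploited on another instance.

**Lemma 4.1 (Imitation).** Fix any learner, a Bernoulli instance $\nu$, an arm $i\in\mathcal K^-$ and $\mu'\in(\mu^*,1)$. Let $\nu'$ be $\nu$ with $\mu_i$ replaced by $\mu'$. Suppose that $\tilde\mu\triangleq\mu_i+\rho_i\le\mu'$ and $k\triangleq\sum_jk_j\le T/4$. Then, under PI on $\nu$, for every $u>0$,
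$$\mathbb P\{N_i(T)<k_i\}\le\frac{2k_i}{u^2}+\frac{2R_T(\nu',k)}{(\mu'-\mu^*)T}\exp\left(\Big(\frac{k_i}{1+\rho_i}+u\Big)d(\tilde\mu,\mu')+u\log\frac{\mu'}{\tilde\mu}\right).$$

*Proof Sketch.* On $\nu'$, arm $i$ produces fewer zeros than on $\nu$. A second attacker supplies exactly the missing zeros. The two logs then differ only in the rate of the record $(i,1)$, and their likelihood ratio is bounded by a Poisson likelihood ratio. ∎

Theorem 3.3(b) follows by choosing the rates and quotas from a maximizer of (2). Full proofs for this section are given in Appendix B.

### 4.3 Consequences for Asymptotically Optimal Algorithms

**Corollary 4.2.** For $0<\mu_i<\mu^*<1$,
$$\frac1{1-\mu_i}\le\frac{\mathrm{kl}(\mu_i,\mu^*)}{d(\mu_i,\mu^*)}\le\frac1{1-\mu^*}.$$
Without attacks, the regret of ROBE is therefore at most $(1+o(1))/(1-\mu^*)$ times the Lai–Robbins bound.

Conversely, suppose that a learner attains the Lai–Robbins bound on even one Bernoulli instance. Then there are a Bernoulli instance and $\varepsilon>0$ such that $\mathcal O(\log T)$ fake records force regret at least $T^\varepsilon$ for infinitely many $T$.

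**Remark 4.3.** Randomization is necessary, by a variant of the oracle attack of Liu and Shroff (2019). Fix a suboptimal target $j$. Whenever a deterministic learner is about to choose $i\ne j$, inject a record of arm $i$ with a Bernoulli$(\mu_j/2)$ reward. The log is then distributed as an unattacked run on an instance where $j$ is best. If the learner has sublinear regret on that instance, the expected cost is $o(T)$, and every genuine pull goes to $j$. Hence (R2) fails.

## 5 Defense Strategy

The defense rests on an asymmetry. The attacker can dilute an arm's average reward, but it cannot remove rewards that the arm has earned. ROBE therefore never divides by the number of records of an arm. It compares the arm's rewards with the probabilities assigned to it, which can be recomputed from the log.

### 5.1 Reward-Only Betting Exploration

Let $\kappa\triangleq\log(9K)$ and $\psi(\lambda)\triangleq h(\lambda)-\lambda$. The parameters are
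$$z_t\triangleq\sqrt{K(t-1+81K)},\qquad\delta_t\triangleq\sqrt{K/z_t},\qquad\Gamma_t\triangleq K/\delta_t,\qquad\tau_t\triangleq\delta_t^2(1+\log z_t).$$
Define
$$\Phi(Y,S)\triangleq\int_0^1e^{\lambda Y-\psi(\lambda)S}\,d\lambda,\qquad W(Y,S)\triangleq\partial_Y\Phi(Y,S)=\int_0^1\lambda e^{\lambda Y-\psi(\lambda)S}\,d\lambda .$$

> **Algorithm 2: Reward-Only Betting Exploration (ROBE)**
>
> Initialize $X_{1,i}=0$, $Y_{1,i}=-7\kappa$ and $S_{1,i}=0$ for every arm $i$.
>
> For $t=1,2,\dots$, and for every arm $i$:
> 1. Set $q_{t,i}\gets e^{X_{t,i}/z_t}/\sum_je^{X_{t,j}/z_t}$ and $w_{t,i}\gets1/\max\{\Gamma_t,\,W(Y_{t,i},S_{t,i})\}$.
> 2. Set $p_{t,i}\gets\alpha_tq_{t,i}+w_{t,i}/(1-\delta_t)$, where $\alpha_t\triangleq1-\sum_jw_{t,j}/(1-\delta_t)$.
> 3. Read the next record $(a_t,r_t)$. Set $\hat r_{t,i}\gets r_t\mathbf 1\{a_t=i\}/p_{t,i}$ and $m_t\gets\sum_jq_{t,j}\hat r_{t,j}$.
> 4. Set $y_{t,i}\gets w_{t,i}(m_t-\hat r_{t,i}-\tau_t)$.
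> 5. Update $X_{t+1,i}\gets X_{t,i}+\hat r_{t,i}$, $\ Y_{t+1,i}\gets Y_{t,i}+y_{t,i}$ and $S_{t+1,i}\gets S_{t,i}+y_{t,i}^2$.

The distribution $q_t$ exploits and the weights $w_t$ explore. The quantity $W$ can be read as the wealth of a gambler who bets that arm $i$ is worse than $q_t$. The richer the gambler, the less the arm is explored. Appendix C.1 checks that $\alpha_t\ge1/2$.

ROBE stores three numbers per arm and evaluates one one-dimensional integral per arm and round. A record with reward $0$ causes the same update whichever arm it names. The minimum-reward injections of Zeng et al. (2025) therefore only advance its clock.

### 5.2 The Anti-Suppression Lemma

The next two lemmas hold for every log, even one written entirely by the attacker. Let $G_{t,i}\triangleq\sum_{s<t}(m_s-\hat r_{s,i})$ be the estimated deficit of arm $i$.

**Lemma 5.1 (Anti-suppression).** For every log, round $t$ and arm $i$,
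$$1/p_{t,i}\le\max\{\Gamma_t,\ G_{t,i}-2z_t\log z_t\}.$$

**Remark 5.2.** Any record raises $G_{t,i}$ by at most $2$. The bound on the inverse sampling probability thus grows only linearly with the number of fake records. Under UCB, the suppression time grows exponentially (Zeng et al., 2025). The lemma also limits promotion, since one fake reward for a rarely played arm is worth less than that arm's deficit.

**Lemma 5.3 (Bounded evidence).** For every log, arm $i$ and $\lambda\in(0,1)$,
$$\lambda Y_{T+1,i}-\psi(\lambda)S_{T+1,i}\le\log(1+2T)+\log\Big(1+2\sum_{t\le T}w_{t,i}\Big).$$

### 5.3 Regret Guarantees

**Theorem 5.4.** Fix an instance on $[0,1]$, a horizon $T\ge2$ and an attacker with $\mathbb EN^F(T)\le C$. Let $R$ be the regret of ROBE, and let $N\triangleq\mathbb E\big[N^F(T)+\sum_{i\in\mathcal K^-}N_i^0(T)\big]$. Then
$$R\le V\Big(\log(1+2T)+\log(1+2N),\ \ C+20\kappa\big(K+K^{1/4}N^{3/4}\big)\Big). \tag{3}$$
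Moreover, with universal implied constants,
$$R=\mathcal O\Big(\sum_{i\in\mathcal K^-}\frac{\mu^*\log T}{\Delta_i}+C+\frac{K\log^4K}{\Delta_{\min}^3}\Big)\qquad\text{and}\qquad R=\mathcal O\big(\sqrt{KT}\log T+C\big). \tag{4}$$

*Proof Sketch.* A fake record of arm $i$ acts on the exploiting component with weight $q_{t,i}/p_{t,i}$ and on the exploring component with weight $w_{t,i}/p_{t,i}$. These weights sum to $1+o(1)$, so the two components share one budget. Lemma 5.1 makes the exploiting component stable, and its regret is at most its share of the budget, up to lower-order terms. Lemma 5.3 gives the constraint of Lemma 3.2(a) for the exploring component. ∎

Appendix C contains the full proofs and derives Theorem 3.3(a) from (3).

## 6 Concluding Remarks

Logarithmic regret is compatible with resistance to fake data injection, although it is incompatible with resistance to reward manipulation. The price is that records of failure can no longer serve as evidence, which replaces the Bernoulli divergence by the Poisson divergence. Once this price is paid, a large attack gains only one unit of regret per fake record.

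Several limitations remain. The curve is exact for Bernoulli rewards, and hence for the worst reward distributions with given means. A smaller regret may be possible for other distributions. The lower bound uses an attacker who knows the instance and the learner, and it does not cover learners that can authenticate records. Our guarantees concern expected regret with bounded genuine rewards, and we have not evaluated ROBE experimentally. Determining the corresponding curves for contextual bandits and reinforcement learning remains open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 2015.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
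- A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.
- T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- E. Kaufmann, N. Korda and R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*, 2012.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
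- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.
- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.
- X. Wang, J. Zuo, X. Liu, J. C. S. Lui and M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.
- Q. Zeng, E. He, R. Hoffmann, X. Wang and J. Zuo. Practical adversarial attacks on stochastic bandits via fake data injection. arXiv:2505.21938, 2025.
- Q. Zeng, M. Poon, X. Dai, Q. Zhang and J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
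- S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. *AISTATS*, 2024.

# Appendix

## A Proofs for the Regret–Budget Curve

*Proof of Lemma 3.2.* **(a)** For $x,y\ge0$, the supremum of $\lambda y-h(\lambda)x$ over $\lambda\in(0,1)$ equals $d(x,y)$ if $x\le y$, and $0$ otherwise. When $0<x<y$, it is attained at $\lambda=1-x/y$. Hence
$$n\mapsto\sup_\lambda\{\lambda n\mu^*-h(\lambda)(n\mu_i+c)\}$$
is continuous and convex on $[0,\infty)$, and vanishes exactly on $[0,c/\Delta_i]$. Beyond that interval it increases strictly to infinity. Both claims follow.

**(b)** Let $g(\lambda)\triangleq\lambda\mu^*-h(\lambda)\mu_i$, which is positive for small $\lambda$. By (a),
$$n_i(L,c)=\inf_{\lambda:\,g(\lambda)>0}\frac{L+h(\lambda)c}{g(\lambda)}. \tag{5}$$
Thus $n_i$ is nondecreasing, homogeneous and upper semicontinuous. Any nonnegative sequence converging to $(L,c)$ eventually dominates $(1-\varepsilon)(L,c)$, so $n_i$ is also lower semicontinuous. These properties pass to $V$, which is the maximum of $\sum_i\Delta_in_i(L,\theta_iC)$ over probability vectors $\theta$.

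Since $h(\lambda)>\lambda$, we have $g(\lambda)\le\lambda\Delta_i<h(\lambda)\Delta_i$. By (5), $\Delta_in_i(L,c+c')\ge\Delta_in_i(L,c)+c'$, which gives the last claim.

**(c)** Equation (1) gives $n_i(L,0)=L/d(\mu_i,\mu^*)$ and $n_i(0,c)=c/\Delta_i$. With (b), this proves the left inequality, and equality when $LC=0$. If $L,c>0$, the infimum in (5) is attained at the maximizer identified in (a). The strict inequality $g<h\Delta_i$ then gives $\Delta_in_i(L,c)>\Delta_in_i(L,0)+c$.

For the right inequality, note that for $0\le x<y$,
$$d(x,y)=\int_x^y\frac{v-x}{v}\,dv\ge\frac{(y-x)^2}{2y}. \tag{6}$$
Put $s=\Delta_in_i(L,c_i)$ and $\beta_i=2\mu^*L/\Delta_i$. Equations (1) and (6) give $(s-c_i)^2\le\beta_is$, so $s\le\beta_i+\sqrt{\beta_ic_i}+c_i$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

## B Proofs for Proportional Injection

### B.1 Proof of the imitation lemma

*Proof of Lemma 4.1.* Let $\mathbb P$ be the law of the log under PI on $\nu$. Given the log so far, the next record is $(j,1)$ with probability $p_{t,j}(\mu_j+\rho_{t,j})/Z_t$. It is $(j,0)$ with probability $p_{t,j}(1-\mu_j)/Z_t$.

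Define an attacker on $\nu'$ as follows. While $N_i(t-1)<k_i$, it chooses among three kinds of move with probabilities proportional to these weights:

- a genuine round, with weight $1$;
- the fake record $(j,1)$ for $j\neq i$, with weight $\rho_{t,j}p_{t,j}$;
- the fake record $(i,0)$, with weight $(\mu'-\mu_i)p_{t,i}$.

The weights sum to $Z_t'=Z_t+(\mu'-\tilde\mu)p_{t,i}$. The attacker stops once $N_i$ reaches $k_i$. It injects at most $k_j$ records for each arm $j$, and so at most $k$ in total. Let $\mathbb P'$ be the resulting law of the log.

Let $A\triangleq\{N_i(T)<k_i\}$. On $A$, there are at least $T-2k\ge T/2$ genuine pulls of arms other than $i$. Each has gap at least $\mu'-\mu^*$ in $\nu'$. Therefore
$$\mathbb P'(A)\le\frac{2R_T(\nu',k)}{(\mu'-\mu^*)T}. \tag{7}$$

While $N_i(t-1)<k_i$, the total weight of the record $(i,0)$ under $\mathbb P'$ is
$$p_{t,i}(1-\mu')+p_{t,i}(\mu'-\mu_i)=p_{t,i}(1-\mu_i).$$
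So every record has the same weight under the two laws, except for $(i,1)$. Its weights are $p_{t,i}\tilde\mu$ under $\mathbb P$ and $p_{t,i}\mu'$ under $\mathbb P'$.

Let $\sigma$ be the first time at which $N_i=k_i$, capped at $T$. Let $J$ count the records $(i,1)$ up to time $\sigma$, and let $U\triangleq\sum_{t\le\sigma}p_{t,i}/Z_t$. On $A$ we have $\sigma=T$, and $\log(1+v)\le v$ gives
$$\log\frac{d\mathbb P}{d\mathbb P'}=\sum_{t\le T}\log\frac{Z_t'}{Z_t}-J\log\frac{\mu'}{\tilde\mu}\le(\mu'-\tilde\mu)U-J\log\frac{\mu'}{\tilde\mu}=U\,d(\tilde\mu,\mu')+(\tilde\mu U-J)\log\frac{\mu'}{\tilde\mu}.$$

Under $\mathbb P$, both $N_i(\sigma)-(1+\rho_i)U$ and $J-\tilde\mu U$ are stopped sums of conditionally centered indicators. Each has variance at most $\mathbb EN_i(\sigma)\le k_i$. By Chebyshev's inequality, both are at most $u$ in absolute value, except with probability at most $2k_i/u^2$.

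On that event, $U\le k_i/(1+\rho_i)+u$. On its intersection with $A$, the likelihood ratio is therefore at most the exponential factor in the lemma. Combining this with (7) completes the proof. ∎

### B.2 Proof of the lower bound

*Proof of Theorem 3.3(b).* It suffices to prove the bound along any subsequence on which $C_T/\log T\to\gamma\in[0,\infty]$. Fix $\varepsilon\in(0,1)$. We choose rates $\rho_j$ that do not depend on $T$ and target counts $\bar n_j$, and run PI with $k_j=\lfloor(1+\rho_j)\bar n_j\rfloor$.

*Case 1: $\gamma<\infty$.* Let $(c_j)$ attain the maximum defining $V(1,\gamma)$. For $j\in\mathcal K^-$, set
$$n_j=n_j(1,c_j),\qquad\rho_j=c_j/n_j<\Delta_j,\qquad\bar n_j=(1-\varepsilon)n_j\log T.$$
By (1) and the homogeneity of $d$, we have $n_j\,d(\mu_j+\rho_j,\mu^*)=1$. Choose $\mu'\in(\mu^*,1)$ such that $(1-\varepsilon)n_j\,d(\mu_j+\rho_j,\mu')\le1-\varepsilon/2$ for all $j\in\mathcal K^-$. Since $k=\mathcal O(\log T)$, condition (R1) and Lemma 4.1 with $u=(\log T)^{2/3}$ give
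$$\mathbb P\{N_j(T)<k_j\}\le o(1)+T^{-\varepsilon/2+o(1)}\to0 .$$

*Case 2: $\gamma=\infty$.* Fix one arm $i\in\mathcal K^-$. Choose $\mu'\in(\mu^*,1)$ such that $\rho_i\triangleq\mu'-\mu_i$ satisfies $(1-\varepsilon)\rho_i\le\Delta_i$. Set $\bar n_i=(1-\varepsilon)C_T/\rho_i$, and set $\rho_j=\bar n_j=0$ for $j\ne i$. Now $\tilde\mu=\mu'$, so the exponential factor in Lemma 4.1 equals $1$. Letting $u\to\infty$ and using (R2) with $k=o(T)$ gives $\mathbb P\{N_i(T)<k_i\}\to0$.

In both cases, all quotas are filled with probability tending to one. By the choice of parameters and Lemma 3.2,
$$\sum_j\rho_j\bar n_j\le(1-\varepsilon+o(1))C_T,\qquad\sum_j\Delta_j\bar n_j\ge\big((1-\varepsilon)^2-o(1)\big)V(\log T,C_T). \tag{8}$$

Condition on the past and on round $t$ producing one of the first $k_j$ records of arm $j$. That record is fake with probability $\rho_j/(1+\rho_j)$. Hence
$$N_j^F(T)-\frac{\rho_j}{1+\rho_j}\min\{N_j(T),k_j\}$$
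has mean zero and variance at most $k_j$. Let $\ell\triangleq\log T+C_T$, so that $k_j=\mathcal O(\ell)$. By Chebyshev's inequality, with probability tending to one,
$$N_j^F(T)\le\rho_j\bar n_j+\ell^{2/3}\quad\text{and}\quad N_j^0(T)\ge\bar n_j-\ell^{2/3}\qquad\text{for all }j.$$

If $\gamma=0$, nothing is injected. If $\gamma>0$, then $\ell=\mathcal O(C_T)$, and (8) shows that $N^F(T)\le C_T$ on this event for large $T$. We may therefore halt the attack after $\lfloor C_T\rfloor$ injections without changing the process on this event.

Finally, $V(\log T,C_T)=\Theta(\ell)$ by Lemma 3.2(c). The halted attack thus forces regret at least $((1-\varepsilon)^2-o(1))V(\log T,C_T)$. Let $\varepsilon\to0$. ∎

*Proof of Corollary 4.2.* Compare $\mathrm{kl}(x,y)=\int_x^y\frac{v-x}{v(1-v)}\,dv$ with the integral in (6). This gives the two inequalities, and Theorem 3.3(a) gives the claim about ROBE.

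The proof above for $C_T=0$ uses only (R1). Its conclusion is strictly larger than the Lai–Robbins bound, because $d(\mu_i,\mu^*)<\mathrm{kl}(\mu_i,\mu^*)$. A learner attaining that bound must therefore violate (R1). ∎

## C Proofs for ROBE

### C.1 Elementary bounds

We have $z_t\ge9K$ and $\delta_t\le1/3$. The sequence $\Gamma_t=\delta_tz_t$ is increasing, with $\Gamma_1=3K$. Since $1+\log z\le z$, we have $\tau_t\le K$. The function $\delta\mapsto\delta(1+\log(K/\delta^2))$ increases on $(0,1/3]$, so also $\tau_t\le\kappa\delta_t$.

Since $w_{t,i}\le\delta_t/K$, we have $\alpha_t\ge(1-2\delta_t)/(1-\delta_t)$, and thus $1/\alpha_t\le1+3\delta_t\le2$. Write $x_{t,i}\triangleq w_{t,i}\hat r_{t,i}$. Using $p_{t,i}\ge\alpha_t(q_{t,i}+w_{t,i})$ and $p_{t,i}\ge w_{t,i}/(1-\delta_t)$, we obtain, on every log,
$$q_{t,i}\le2p_{t,i},\qquad m_t+\sum_ix_{t,i}\le1+3\delta_t\le2,\qquad x_{t,i}+w_{t,i}\tau_t\le1. \tag{9}$$
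Now $y_{t,i}=w_{t,i}m_t-(x_{t,i}+w_{t,i}\tau_t)$ is a difference of nonnegative terms, and $K\ge2$. Hence
$$-1\le y_{t,i}\le2w_{t,i},\qquad y_{t,i}^2\le x_{t,i}+w_{t,i}(\tau_t+2\delta_t). \tag{10}$$

For $y\ge-1$ and $\lambda\in[0,1)$,
$$\lambda y-\log(1+\lambda y)=y^2\int_0^\lambda\frac{s\,ds}{1+sy}\le y^2\int_0^\lambda\frac{s\,ds}{1-s}=\psi(\lambda)y^2.$$
This is the inequality $e^{\lambda y-\psi(\lambda)y^2}\le1+\lambda y$ of Fan et al. (2015). Multiplying by $e^{\lambda Y-\psi(\lambda)S}$ and integrating gives
$$\Phi(Y+y,S+y^2)\le\Phi(Y,S)+y\,W(Y,S). \tag{11}$$

### C.2 Proofs of the anti-suppression and evidence lemmas

Fix an arm and omit its index. Write $\Phi_t=\Phi(Y_t,S_t)$ and $W_t=W(Y_t,S_t)$.

*Proof of Lemma 5.1.* Define
$$\Psi_t\triangleq\min_{u\ge0}\{\Phi(Y_t+u,S_t)-\Gamma_tu\}.$$
The function $\Phi$ is convex and exponentially growing in $Y$, so a minimizer $u$ exists. It is also nonincreasing in $S$. We claim that
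$$\Psi_{t+1}\le\Psi_t+y_t/w_t. \tag{12}$$

*Case 1: $W_t\ge\Gamma_t$.* By convexity, $\Psi_t=\Phi_t$. Also $1/w_t=W_t$. By (11), $\Psi_{t+1}\le\Phi_{t+1}\le\Psi_t+y_tW_t$.

*Case 2: $W_t<\Gamma_t$ and $y_t\le u$.* Here $1/w_t=\Gamma_t$. Use the shift $u-y_t\ge0$ at time $t+1$. Since $\Gamma_{t+1}\ge\Gamma_t$,
$$\Psi_{t+1}\le\Phi(Y_t+u,S_t)-\Gamma_t(u-y_t)=\Psi_t+\Gamma_ty_t.$$

*Case 3: $W_t<\Gamma_t$ and $y_t>u$.* Again $1/w_t=\Gamma_t$. By (11) and convexity,
$$\Psi_{t+1}\le\Phi_t+uW_t+(y_t-u)W_t\le\Phi(Y_t+u,S_t)+(y_t-u)\Gamma_t=\Psi_t+\Gamma_ty_t.$$

This proves (12). Let $B_t\triangleq2z_t\log z_t$. As a function of real $t$, its derivative is $\tau_t$, which is decreasing. Thus $B_{t+1}-B_t\le\tau_t$. Taking $u=7\kappa$ at time $1$ gives
$$\Psi_1\le1-21K\kappa\le-18K\kappa=-B_1.$$
Since $y_t/w_t=G_{t+1}-G_t-\tau_t$, induction yields $\Psi_t\le G_t-B_t$.

If $W_t\ge\Gamma_t$, then $1/p_t\le1/w_t=W_t\le\Phi_t=\Psi_t\le G_t-B_t$. Otherwise $1/p_t\le1/w_t=\Gamma_t$. ∎

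*Proof of Lemma 5.3.* We have $\Phi_1\le1$. By (10) and (11), $\Phi_{t+1}\le\Phi_t+2w_tW_t\le\Phi_t+2$. Hence $\Phi_{T+1}\le1+2T$.

Write $Y=Y_{T+1}$, $S=S_{T+1}$ and $f=\lambda Y-\psi(\lambda)S$. We may assume $f>0$, so that $0<f\le\lambda Y$. Since $\psi$ is convex and $\psi(0)=0$, we have $sY-\psi(s)S\ge sf/\lambda$ for $s\in[0,\lambda]$. Therefore
$$\Phi_{T+1}\ge\int_0^\lambda e^{sf/\lambda}\,ds=\frac\lambda f(e^f-1)\ge\frac{e^f-1}{Y}.$$
It follows that $e^f\le(1+2T)(1+Y)$. Finally, $Y\le2\sum_{t\le T}w_t$ by (10). ∎

### C.3 Stability of the exploiting component

Let $\varphi(v)\triangleq e^v-1-v$ and $\xi_{t,i}\triangleq z_tq_{t,i}\,\varphi\big(1/(z_tp_{t,i})\big)$.

**Lemma C.1.** On every log, $\xi_{t,i}\le2\min\{\delta_t,\ 1/(z_tp_{t,i})\}$.

*Proof.* Let $v=1/(z_tp_{t,i})$. If $1/p_{t,i}\le\Gamma_t$, then $v\le\delta_t$ and $\varphi(v)\le v^2$. So $\xi_{t,i}\le v\,q_{t,i}/p_{t,i}\le2v$, as required.

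For the other case, let $M(X,z)\triangleq z\log\sum_je^{X_j/z}$. Its derivative in $z$ is the entropy of the distribution proportional to $e^{X_j/z}$, so $M$ increases with $z$. Jensen's inequality gives $M(X_{s+1},z_s)\ge M(X_s,z_s)+m_s$. Hence $M(X_t,z_t)\ge\sum_{s<t}m_s$, and
$$q_{t,i}=e^{(X_{t,i}-M(X_t,z_t))/z_t}\le e^{-G_{t,i}/z_t}.$$
If $1/p_{t,i}>\Gamma_t$, Lemma 5.1 gives $v\le G_{t,i}/z_t-2\log z_t$. Thus $\xi_{t,i}\le z_tq_{t,i}e^v\le1/z_t\le\min\{\delta_t,v\}$. ∎

Define
$$D(X,z)\triangleq M(X,z)-z\log\sum_{j\notin\mathcal K^-}e^{X_j/z}\ \ge0.$$
Let $Q_t\triangleq\sum_{j\notin\mathcal K^-}q_{t,j}$, so that $D(X_t,z_t)=z_t\log(1/Q_t)$. Set $\zeta_t\triangleq\xi_{t,a_t}$ if $a_t\in\mathcal K^-$, and $\zeta_t\triangleq(1-Q_t)\xi_{t,a_t}$ otherwise.

**Lemma C.2.** On every log,
$$D(X_{t+1},z_t)-D(X_t,z_t)\le m_t-\mathbf 1\{a_t\notin\mathcal K^-\}\frac{m_t}{Q_t}+\zeta_t, \tag{13}$$
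$$D(X_{t+1},z_{t+1})-D(X_{t+1},z_t)\le\min\Big\{(z_{t+1}-z_t)\log K,\ \ 2\tau_t(1-Q_{t+1})+\frac{K^2}{2z_t^3}\Big\}. \tag{14}$$

*Proof.* For (13), write $z=z_t$, $Q=Q_t$, $q=q_{t,a_t}$ and $v=\hat r_{t,a_t}/z$. Then $m_t=zqv$ and $zq\varphi(v)\le\xi_{t,a_t}$.

If $a_t\in\mathcal K^-$, the increment is $z\log(1+q(e^v-1))\le m_t+zq\varphi(v)$.

If $a_t\notin\mathcal K^-$, let $\theta=q/Q\le1$. The total weight of the optimal arms is multiplied by $1+\theta(e^v-1)\ge e^{\theta v}$. The increment is therefore at most
$$z\log\big(Q+(1-Q)e^{-\theta v}\big)=z\log\big(1-Q+Qe^{\theta v}\big)-z\theta v.$$
Since $\varphi(s)/s^2$ is increasing, $e^{sb}\le1+sb+b^2\varphi(s)$ for $b\le1$ and $s\ge0$. Applying this to a centered Bernoulli$(Q)$ variable gives
$$\log(1-Q+Qe^s)\le Qs+Q(1-Q)\varphi(s).$$
Take $s=\theta v$ and use $\varphi(\theta v)\le\theta\varphi(v)$. The increment is then at most $m_t-m_t/Q+(1-Q)zq\varphi(v)$. This proves (13).

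For (14), take $z\in[z_t,z_{t+1}]$. Let $\pi_j\propto e^{X_{t+1,j}/z}$, and let $\bar\pi$ be the mass of $\pi$ on $\mathcal K^-$. Then $\partial_zD$ is the entropy of $\pi$ minus the entropy of $\pi$ conditioned on the optimal arms. In particular, $\partial_zD\le\log K$. The chain rule for entropy also gives
$$\partial_zD\le\bar\pi\log\frac{eK}{\bar\pi}\le2\bar\pi\log z_t+\frac K{z_t^2}.$$
The last step uses $x\log(ea/x)\le a$ with $a=K/z_t^2$.

Let $\beta=z_{t+1}/z$, so that $1\le\beta\le1+1/(162K)$. Then
$$\pi_j=\frac{q_{t+1,j}^\beta}{\sum_lq_{t+1,l}^\beta}\le K^{\beta-1}q_{t+1,j}\le2q_{t+1,j}.$$
Hence $\bar\pi\le2(1-Q_{t+1})$. Integrating over $z$, with $z_{t+1}-z_t\le K/(2z_t)$, proves (14). ∎

### C.4 Proofs of the regret bounds

*Proof of Theorem 5.4.* Write $\sum^0$ and $\sum^F$ for sums over the genuine and fake rounds up to $T$. All quantities below are bounded for fixed $T$, because Lemma 5.1 gives $1/p_{t,i}\le\max\{\Gamma_t,2t\}$.

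Let $\bar\Delta_t\triangleq\sum_iq_{t,i}\Delta_i$. Conditionally on the past and on round $t$ being genuine:

- $\hat r_{t,i}$ has mean $\mu_i$;
- $m_t$ has mean $\mu^*-\bar\Delta_t$;
- $\mathbf 1\{a_t\notin\mathcal K^-\}m_t/Q_t$ has mean $\mu^*$.

Set $\omega_t=1$ in fake rounds and $\omega_t=\sum_{i\in\mathcal K^-}p_{t,i}$ in genuine rounds. Then $\sum_{t\le T}\mathbb E\omega_t=N$, and
$$\bar\Delta_t\le1-Q_t\le2\omega_t,\qquad\sum_{i\in\mathcal K^-}w_{t,i}\le\min\{\omega_t,\delta_t\}. \tag{15}$$
Let $\mathcal E\triangleq\sum_{t\le T}\delta_t\,\mathbb E\omega_t$. Since $\mathbb E\omega_t\in[0,1]$ and $\delta_t\le(K/t)^{1/4}$,
$$\mathcal E\le\int_0^N(K/s)^{1/4}\,ds=\tfrac43K^{1/4}N^{3/4}. \tag{16}$$

*Step 1: splitting the regret and the budget.* For $i\in\mathcal K^-$, define
$$R^q\triangleq\mathbb E\sum\nolimits^0\bar\Delta_t,\qquad E_i\triangleq\mathbb E\sum\nolimits^0w_{t,i},\qquad C_0\triangleq\mathbb E\sum\nolimits^Fm_t,\qquad C_i\triangleq\mathbb E\sum\nolimits^Fx_{t,i}.$$
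We have $p_{t,i}\le q_{t,i}+w_{t,i}+\delta_tp_{t,i}$. Together with (9), this gives
$$R\le R^q+\sum_{i\in\mathcal K^-}\Delta_iE_i+\mathcal E,\qquad C_0+\sum_{i\in\mathcal K^-}C_i\le C+3\mathcal E. \tag{17}$$

*Step 2: the exploiting component.* In a fake round, Lemma C.1 bounds the right side of (13) by $m_t+2\delta_t$. In a genuine round, its conditional mean is at most
$$-\bar\Delta_t+2\delta_t(\omega_t+1-Q_t)\le-\bar\Delta_t+6\delta_t\omega_t.$$
In (14), we have $2\tau_t(1-Q_{t+1})\le8\kappa\delta_{t+1}\omega_{t+1}$, because $\tau_t\le\kappa\delta_t\le2\kappa\delta_{t+1}$. Also $\sum_tK^2/(2z_t^3)\le1$.

Sum (13) over $t\le T$ and (14) over $t<T$, and take expectations. Since $D\ge0$ and $D(X_1,z_1)+1\le9K\kappa$,
$$R^q\le C_0+9K\kappa+(6+8\kappa)\mathcal E. \tag{18}$$

*Step 3: the exploring component.* Fix $i\in\mathcal K^-$. In a genuine round, $y_{t,i}$ has conditional mean $w_{t,i}(\Delta_i-\bar\Delta_t-\tau_t)$. In a fake round, $y_{t,i}\ge-x_{t,i}-w_{t,i}\tau_t$. Hence
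$$\mathbb EY_{T+1,i}\ge\Delta_iE_i-C_i-7\kappa-\mathbb E\sum\nolimits^0w_{t,i}\bar\Delta_t-\mathbb E\sum_{t\le T}w_{t,i}\tau_t. \tag{19}$$
Define
$$b_i\triangleq7\kappa+\mathbb E\sum\nolimits^0w_{t,i}\bar\Delta_t+\mathbb E\sum_{t\le T}w_{t,i}(\tau_t+2\delta_t).$$
By (19) and (10),
$$\mathbb EY_{T+1,i}\ge\Delta_iE_i-(C_i+b_i),\qquad\mathbb ES_{T+1,i}\le\mu_iE_i+(C_i+b_i).$$
Let $L'\triangleq\log(1+2T)+\log(1+2N)$. Take expectations in Lemma 5.3, using Jensen's inequality and $w_{t,i}\le\omega_t$. Since $\lambda+\psi(\lambda)=h(\lambda)$, we obtain
$$\lambda E_i\mu^*-h(\lambda)(E_i\mu_i+C_i+b_i)\le L'\qquad\text{for all }\lambda\in(0,1).$$
Lemma 3.2(a) now gives $E_i\le n_i(L',C_i+b_i)$. Moreover, (15) and $\tau_t\le\kappa\delta_t$ give
$$\sum_{i\in\mathcal K^-}b_i\le7K\kappa+(4+\kappa)\mathcal E. \tag{20}$$

*Step 4: proof of (3).* By (17), Step 3 and Lemma 3.2(b),
$$R\le V\Big(L',\ \sum_{i\in\mathcal K^-}(C_i+b_i)+R^q+\mathcal E\Big).$$
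By (17), (18) and (20), the second argument is at most $C+16K\kappa+(14+9\kappa)\mathcal E$. Since $\kappa\ge\log18>2.8$, we have $14+9\kappa\le14\kappa$. Now (16) yields (3).

*Step 5: the gap-dependent bound.* We have $N\le T$ and $N\le C+R/\Delta_{\min}$. Lemma 3.2(c) gives $V(L,C)\le\frac32(HL+C)$, so (3) implies
$$R\le3H\log(1+2T)+\tfrac32C+30\kappa K+30\kappa K^{1/4}N^{3/4}.$$
By Young's inequality, the last term is at most $\Delta_{\min}N/2+\mathcal O(K\kappa^4/\Delta_{\min}^3)$. Since $\Delta_{\min}N\le C+R$, rearranging proves the first bound in (4).

*Step 6: the worst-case bound.* If $T<4K$, then $R\le T\le2\sqrt{KT}$. So assume $T\ge4K$. Then
$$z_T=\mathcal O(\sqrt{KT}),\qquad\sum_{t\le T}\delta_t^2\le2\sqrt{KT},\qquad\sum_{t\le T}\tau_t=\mathcal O(\sqrt{KT}\log T).$$
By Lemma C.1, the conditional mean of $\zeta_t$ in a genuine round is at most $\sum_ip_{t,i}\xi_{t,i}\le2K/z_t=2\delta_t^2$. Repeating Step 2 with this estimate and the first bound in (14) gives
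$$R^q\le z_T\log K+4\sqrt{KT}+3C.$$

Take $\lambda=\sqrt{K/T}\le1/2$, for which $\psi(\lambda)\le\lambda^2$. At most one $x_{t,i}$ is nonzero in each round, so (9) and (10) give $\sum_iy_{t,i}^2\le2+\tau_t$. Lemma 5.3 then yields
$$\sum_{i\in\mathcal K^-}Y_{T+1,i}\le\frac{2K\log(1+2T)}\lambda+\lambda\sum_{t\le T}(2+\tau_t)=\mathcal O(\sqrt{KT}\log T).$$
Summing (19) over $i\in\mathcal K^-$ gives
$$\sum_{i\in\mathcal K^-}\Delta_iE_i\le\mathcal O(\sqrt{KT}\log T)+C+R^q.$$
Finally, $p_{t,i}\le q_{t,i}+\frac32w_{t,i}$, so $R\le R^q+\frac32\sum_{i\in\mathcal K^-}\Delta_iE_i$. This proves the second bound in (4). ∎

*Proof of Theorem 3.3(a).* Fix the instance and let $\ell\triangleq\log T+C$. By (4), $N\le C+R/\Delta_{\min}=\mathcal O(\ell)$, uniformly over budgets and attackers. The two arguments of $V$ in (3) are therefore at most $\log T+\mathcal O(\ell^{3/4})$ and $C+\mathcal O(\ell^{3/4})$.

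Divide both arguments by $\ell$. The function $V$ is homogeneous, and it is uniformly continuous on compact sets. Since $\ell\ge\log T\to\infty$,
$$R_T(\nu,C)\le V(\log T,C)+o(\ell)\qquad\text{uniformly in }C.$$
Lemma 3.2(c) gives $V(\log T,C)=\Theta(\ell)$, which proves the bound. It also gives $R_T(\nu,C)=\mathcal O(\log T+C)$, so (R1) and (R2) hold. ∎
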